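\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}[theorem]{Theorem (informal)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\TV}{\mathsf{TV}}

\title{The Limits of Imitation Learning under Time-Homogeneous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Given $N$ demonstrations of a deterministic expert in an unknown episodic MDP with $S$ states, $A$ actions and horizon $H$, the minimax expected suboptimality of imitation learning is of order $SH^2/N$ (Rajaraman, Yang, Jiao and Ramchandran, 2020). The hard instance behind this rate redraws its dynamics at every step. We determine how far the rate can be improved when the transition kernel is the same at every step, while the expert and the reward may still depend on time. Up to logarithmic factors, the minimax rate is
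\[
\frac{S H^{3/2}\sqrt{\min\{A,H\}}}{N}
\]
whenever $N\ge SH$ and $S\min\{A,H\}\gtrsim H\log^2H$. The lower bound has no logarithmic loss. It holds even if the expert is optimal, the reward is known, and the learner can query the expert while interacting with the MDP. In particular, errors compound quadratically in a fixed system with $H$ actions and $O(\log^2H)$ states. The upper bound uses no interaction and no knowledge of the kernel. It improves on behavior cloning by a factor of nearly $\sqrt{H/A}$.
\end{abstract}

\tableofcontents

\section{Introduction}

In imitation learning, a learner sees trajectories of an expert $\pi^*$ and must produce a policy $\widehat\pi$ that does about as well under a hidden reward. The value of a policy is
\[
J(\pi)=\E_\pi\Big[\sum\nolimits_{t=1}^H r_t(s_t,a_t)\Big],\qquad r_t\in[0,1],
\]
and the suboptimality of the learner is $J(\pi^*)-J(\widehat\pi)$. One wrong action can spoil the rest of an episode, so errors can compound quadratically in $H$ \citep{RB10}. \citet{R20} showed that no algorithm escapes this in tabular MDPs. Behavior cloning has expected suboptimality $\lesssim SH^2/N$, and every learner has an instance on which it loses as much.

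Their proof picks the one safe action at each state independently at each time. The MDP therefore obeys new laws at every step, and data from time $t$ say nothing about time $t+1$. Most systems are not like this: the physics of a vehicle does not change during a maneuver. What does change is the expert's behavior, because it follows a moving reference or works toward a deadline. Guarantees for stationary experts \citep{F24} do not cover this case. Yet the learner now holds about $NH$ samples from a single kernel, which suggests that much of the difficulty should disappear. We ask:

\begin{center}
\textbf{How much error compounding remains when the dynamics do not change with time?}
\end{center}

We consider the two settings of \citet{R20} in which the kernel is unknown.
\begin{enumerate}
\item[(a)] \textbf{No-interaction:} the learner has $N$ expert trajectories and nothing else.
\item[(b)] \textbf{Active:} the learner controls $N$ episodes and is told the expert's action at each state it meets.
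\end{enumerate}

\subsection{Main results}

Our main result is a lower bound. It says that fixed dynamics can save a factor of at most $\sqrt{H/A}$, and save nothing once $A\ge H$.

\begin{informal}[Formal version: Theorem~\ref{thm:lower}]
Suppose $N\ge SH$ and $S\min\{A,H\}\gtrsim H\log^2H$. For every active learner there is an instance with time-homogeneous dynamics and an optimal deterministic expert on which
\[
J(\pi^*)-\E[J(\widehat\pi)]\gtrsim SH^{3/2}\sqrt{\min\{A,H\}}/N .
\]
This holds even if the learner knows the reward.
\end{informal}

The proof hides about $SH$ independent decisions in a kernel that has only $SA$ rows. Each row is a distribution over the positions of a set of rotating rings. Because the rings rotate, the value of an action at time $t$ reads off a different coefficient of its row for each $t$. One row can thus carry about $H/A$ bits, each with signal strength about $\sqrt{A/H}$. The data contain about $H/A$ samples from the row, which is just too few to decode them.

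Our second result shows that the factor $\sqrt{H/A}$ can be saved, from the demonstrations alone.

\begin{informal}[Formal version: Theorem~\ref{thm:upper}]
In the no-interaction setting there is a learner, \textsc{Mimic-Stages}, that satisfies
\[
J(\pi^*)-\E[J(\widehat\pi)]\lesssim SH^{3/2}\sqrt{A}\,\log^{5/2}(N)/N
\]
on every instance with time-homogeneous dynamics and a deterministic expert.
\end{informal}

For a bounded number of actions this is, up to logarithms, the rate that \citet{R20} proved for \textsc{Mimic-MD}, an algorithm that is given the exact kernel. The two theorems also show that the number of actions governs the minimax rate under fixed dynamics, although it plays no role under time-varying dynamics. Table~\ref{tab} compares the bounds with earlier work.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Unknown dynamics & Upper bound & Lower bound\\
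\midrule
Time-varying & $SH^2/N$ $^{\dagger}$ & $SH^2/N$ $^{\dagger}$\\
Homogeneous, earlier work & $SH^2/N$ $^{\dagger}$ & $SH/N$ $^{\dagger}$,\quad $H^{3/2}/N$ $^{\ddagger}$\\
Homogeneous, $A\le H$ & $SH^{3/2}\sqrt A\log^{5/2}(N)/N$ (Thm.~\ref{thm:upper}) & $SH^{3/2}\sqrt A/N$ (Thm.~\ref{thm:lower})\\
Homogeneous, $A\ge H$ & $SH^2/N$ $^{\dagger}$ & $SH^2/N$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Expected suboptimality for a deterministic, time-dependent expert, in the range of Corollary~\ref{cor}. $^\dagger$\citet{R20}. $^\ddagger$\citet{R21}, with constant probability and not in expectation.}
\label{tab}
\end{table}

\section{Related Work}

The closest work is \citet{R20} and its sequel \citet{R21}. The sequel proves a lower bound of $H^{3/2}/N$ with constant probability when the kernel is known, and its four-state example is time-homogeneous. That bound has no dependence on $S$ or $A$. It also uses a suboptimal expert, so the suboptimality can be negative and no bound on its expectation follows. For optimal experts, the same paper achieves $\widetilde O(H/N)$ on that example. We borrow from it the layout of a hub that leaks into rare states.

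\citet{F24} bound the suboptimality of log-loss behavior cloning by order $H\log|\Pi|/N$ for a deterministic expert in a class $\Pi$. This is linear in $H$ for stationary tabular experts and quadratic for time-dependent ones, whatever the dynamics. The discounted results of \citet{Ra21} also concern stationary experts. \citet{Sw22} and \citet{X23} reach the exponent $3/2$ with a simulator or with additional episodes of interaction. \citet{L25} study time-homogeneous MDPs, also with additional interaction, and their leading terms decay as $N^{-1/2}$. We know of no earlier bound with order $1/N$ and subquadratic dependence on $H$ for this problem that uses demonstrations alone.

Our proofs use several known ideas. Copying the expert on one part of the data and correcting the remainder with another part comes from \textsc{Mimic-MD}. Multiplicative weights over rewards are due to \citet{SS07}, and we use the second-order update of \citet{CMS07}. Policies are built backward as in \citet{B03}, and are tested through action values on expert data as in \citet{Sw21} and \citet{M25}. We also use pessimism \citep{Ra21}, confidence bounds by betting \citep{WR24}, and lists of transitions as a simulator \citep{Bi61,M16}. List lengths are fixed on separate data, in the spirit of \citet{Li24}. The lower bound combines quadratic-phase sequences \citep{C72}, fingerprinting by random primes \citep{KR87}, and Assouad's method \citep{Y97}.

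\section{Preliminaries}

An MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A\ge2$, horizon $H$, initial distribution $\rho$, and rewards $r_t:\mathcal S\times\mathcal A\to[0,1]$. Its dynamics are \emph{time-homogeneous} if a single kernel $P$ generates $s_{t+1}\sim P(\cdot|s_t,a_t)$ for all $t<H$. All MDPs below have this property. The expert is deterministic and plays $\pi^*_t(s)$ in state $s$ at time $t$. An \emph{instance} is an MDP together with an expert.

In the no-interaction setting, the data are $N$ independent state--action trajectories of $\pi^*$. In the active setting, the learner runs $N$ episodes; at each step it observes $s_t$ and $\pi^*_t(s_t)$ and then chooses any action. An active learner can follow the expert, so it can run any no-interaction algorithm. In both settings the returned policy may be randomized and may depend on the history of the current episode.

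Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $\lesssim$ hides universal constants.

\section{No-interaction setting}\label{sec:upper}

It is tempting to estimate $P$ from the pooled transitions and run \textsc{Mimic-MD} in the estimated model. But $P$ has about $S^2A$ parameters, and the rows that matter may each be sampled only $H/A$ times. When $S$ is large, these rows cannot be estimated in total variation. One can still estimate the mean of a fixed function under a row. The difficulty is that the value functions we need depend on the same samples, since the same row is used again later in the episode.

\textsc{Mimic-Stages} removes this dependence by sorting transitions according to the number of times their trajectory has left the demonstrated region. Transitions from different times are pooled only if these counts agree.

\paragraph{Parameters.} The learner uses behavior cloning unless
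\begin{equation}\label{eq:range}
N\ge128,\qquad H>A\log^5N,\qquad S^2AH\le N^2 .
\end{equation}
Under \eqref{eq:range}, it takes four disjoint sets $D_1,\dots,D_4$ of $n=\lfloor N/4\rfloor$ trajectories each and sets
\[
K=\Big\lceil\sqrt{H/(A\log^5N)}\Big\rceil,\qquad R=\lceil4\log_2N\rceil,\qquad \eta_j=\frac{j}{4K},\qquad \phi_j(v)=v-\eta_jv^2 .
\]

\paragraph{Open sites and stages.} A \emph{site} is a pair $x=(t,s)$. It is \emph{closed} if some trajectory in $D_1$ visits $s$ at time $t$, and \emph{open} otherwise. The expert's action is known at closed sites. An \emph{excursion} from an open site $x$ with action $a$ plays $a$ and then copies the expert until it reaches another open site or the episode ends. \emph{Stage $j$} of a trajectory is the excursion that starts at its $j$th open site.

A \emph{staged policy} $(\pi_j)_{j\le K}$ copies the expert at closed sites and plays $\pi_j(\cdot|x)$ when $x$ is its $j$th open site. At open sites after the $K$th it plays a fixed action.

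\paragraph{A simulator for each stage.} Form $R$ disjoint groups of $\lfloor n/R\rfloor$ trajectories in $D_2$. For $j\le K$, count the stage-$j$ transitions out of $(s,a)$ in each group, and let $q_{j,s,a}$ be the smallest of these $R$ counts. Then list the next states of the stage-$j$ transitions out of $(s,a)$ in $D_3$, in order of trajectory and time, and keep the first $q_{j,s,a}$ entries. If some list is too short, the learner falls back on behavior cloning.

For each $j$, open site $x$ and action $a$, start at the top of the stage-$j$ lists. Simulate excursions from $(x,a)$ one after another, taking each transition from the next unread entry of the relevant list. Stop after $N$ excursions or when a needed entry is missing. Let $m_j(x,a)$ be the number of completed excursions.

\paragraph{Tests and pessimistic values.} A \emph{test} is a pair $\theta=(h,F)$ with $h\in[H]$ and $F\subseteq\mathcal S\times\mathcal A$. Let $\Theta$ be the set of all tests, and $\Theta_t$ the set of those with $h\ge t$. Consider an excursion $e$ that starts at a time $t\le h$ and a function $V$ on open sites. Define
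\[
Y^\theta(e;V)=\begin{cases}V(x')&\text{if $e$ ends at an open site $x'$ at a time $\le h$,}\\ \one\{(s_h,a_h)\in F\}&\text{otherwise.}\end{cases}
\]
For $y_1,\dots,y_m\in[0,1]$ and $0<\lambda\le1/4$, let
\[
\LCB_\lambda(y_1,\dots,y_m)=\min\Big\{u\in[0,1]:\ \prod\nolimits_{l=1}^m\big(1+\lambda(y_l-u)\big)\le N^6\Big\}.
\]
The set contains $u=1$, and the minimum is $0$ when $m=0$. Algorithm~\ref{alg} completes the description. Ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{\textsc{Mimic-Stages}}\label{alg}
\begin{algorithmic}[1]
\State Write $D_4=(\tau_1,\dots,\tau_n)$. Set $\alpha_j(\theta)=1$ for all $j\le K$ and $\theta\in\Theta$.
\For{$i=1,\dots,n$}
\State Set $V^\theta_{i,K+1}\equiv0$ for all $\theta$.
\For{$j=K,\dots,1$ and each open site $x=(t,s)$}
\State For $\theta\in\Theta_t$ and $a\in\mathcal A$, with $e_1,\dots,e_m$ the completed stage-$j$ simulations from $(x,a)$, set
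\[Q^\theta_{i,j}(x,a)=\LCB_{\eta_j/4}\big(Y^\theta(e_1;V^\theta_{i,j+1}),\dots,Y^\theta(e_m;V^\theta_{i,j+1})\big).\]
\State Let $\pi_{i,j}(\cdot|x)$ maximize $\sum_{\theta\in\Theta_t}\alpha_j(\theta)\,\phi_j\big(\sum_ap(a)Q^\theta_{i,j}(x,a)\big)$ over distributions $p$.
\State Set $V^\theta_{i,j}(x)=\sum_a\pi_{i,j}(a|x)Q^\theta_{i,j}(x,a)$ for $\theta\in\Theta_t$.
\EndFor
\For{each $j\le K$ such that $\tau_i$ has a $j$th open site $x=(t,s)$, where it plays $a$}
\State For $\theta\in\Theta_t$, multiply $\alpha_j(\theta)$ by $1+\eta_j\,\phi_j'\big(V^\theta_{i,j}(x)\big)\big(Q^\theta_{i,j}(x,a)-V^\theta_{i,j}(x)\big)$.
\EndFor
\EndFor
\State \textbf{Return} the staged policy $\pi^{(i)}=(\pi_{i,j})_{j\le K}$ for a uniformly random $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $N\ge2$. On every instance with time-homogeneous dynamics and a deterministic expert, the output $\widehat\pi$ of \textsc{Mimic-Stages} satisfies, for all $h\in[H]$ and $F\subseteq\mathcal S\times\mathcal A$,
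\begin{equation}\label{eq:marginal}
\Pr\nolimits_{\pi^*}[(s_h,a_h)\in F]-\E\Pr\nolimits_{\widehat\pi}[(s_h,a_h)\in F]\ \lesssim\ \frac{S\sqrt{AH}\,\log^{5/2}N}{N}.
\end{equation}
Consequently, $J(\pi^*)-\E[J(\widehat\pi)]\lesssim SH^{3/2}\sqrt A\,\log^{5/2}(N)/N$.
\end{theorem}

\begin{proof}[Proof Sketch]
The expert visits at most $SH/n$ open sites on average, so giving up after $K$ of them costs $SH/(nK)$. The values of stage $j+1$ use only the lists of later stages, so the stage-$j$ simulations are fresh samples for them. Simulation and online learning at stage $j$ each cost $\widetilde O(SA/(\eta_jn))$ plus $\eta_j$ times a second moment. The curvature of $\phi_j$ cancels both second moments. Since $\eta_j$ grows linearly in $j$, the remaining costs form a harmonic sum of size $\widetilde O(KSA/n)$. Our choice of $K$ balances the two terms. The full proof is in Appendix~\ref{app:upper}.
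\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} is a statistical statement: the algorithm enumerates $H2^{SA}$ tests. Its output is not a Markov policy, because it counts the open sites it has visited. It needs no other memory.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $C,c>0$ with the following property. Let $H\ge4$, $A\ge2$, $N\ge1$ and $S\min\{A,H\}\ge CH\log^2H$. There are a reward $r$ and an initial distribution $\rho$ such that every active learner, even one that knows $r$ and $\rho$, has an instance with time-homogeneous dynamics and an optimal deterministic expert on which
\[
J(\pi^*)-\E[J(\widehat\pi)]\ \ge\ c\,\min\Big\{H,\frac{SH^2}{N}\Big\}\sqrt{\frac{\min\{A,H\}}{H}} .
\]
\end{theorem}

We give the construction here and analyze it in Appendix~\ref{app:lower}. An episode waits at a hub, passes through at most one source state, and then circles on a ring. Only the action at the source matters.

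\paragraph{Windows.} Let $B=\lfloor\min\{A,H\}/2\rfloor$ and $k=\lceil H/B\rceil$. Then
\begin{equation}\label{eq:k}
k\le4H/\min\{A,H\},\qquad H\le Bk\le2H .
\end{equation}
Split $[Bk]$ into consecutive windows $I_1,\dots,I_B$ of length $k$, and let $w(t)$ be the index of the window containing $t$. Label $2B$ of the actions by pairs $(w,b)\in[B]\times\{\pm1\}$.

\paragraph{Rings and rewards.} One ring of prime length greater than $2H$ would suffice, but it needs order $H$ states. We use a few short rings instead.

\begin{lemma}\label{lem:primes}
There are odd primes $p_1,\dots,p_L>k$, not necessarily distinct, with $\sum_lp_l\lesssim k\log^2H$, such that the function $\kappa(d)=\frac1L|\{l:p_l\text{ divides }d\}|$ satisfies $\sum_{d\in I}\kappa(d)\le1/2$ for every set $I$ of $k$ consecutive integers in $[2H]$.
\end{lemma}

The ring states are the triples $y=(l,z,\omega)$ with $l\in[L]$, $z\in\mathbb Z/p_l\mathbb Z$ and $\omega\in\{1,\mathrm i,-1,-\mathrm i\}$. Every action moves $(l,z,\omega)$ to $(l,z+1,\omega)$. Define
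\[
f_t(l,z,\omega)=\mathrm{Re}\Big(\omega\exp\big(2\pi\mathrm i\,(z-t)^2/p_l\big)\Big),\qquad r_t(y,a)=\frac{1+f_{t-1}(y)}2 .
\]
All other states have reward $0$. Since $z-t$ is constant along a trajectory,
\begin{equation}\label{eq:return}
\text{entering the ring state $y$ at time $t+1$ earns total reward }(H-t)\,\frac{1+f_t(y)}2 .
\end{equation}
Let $\nu$ be the distribution that draws $l$ uniformly and then $z$ and $\omega$ uniformly and independently.

\paragraph{Hub and sources.} There are $M=\lfloor S/2\rfloor$ source states and one hub. Let
\[
\zeta=\min\Big\{\frac1{4N},\frac1{2MH}\Big\}.
\]
The initial distribution $\rho$ puts mass $\zeta$ on each source and the rest on the hub. At the hub, every action draws the next state from $\rho$. By \eqref{eq:k} and Lemma~\ref{lem:primes}, the hub and rings use at most $S/2$ states if $C$ is large enough. Leftover states are unreachable and absorbing.

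\paragraph{The unknown rows.} Instances are indexed by signs $\sigma_{s,u}\in\{\pm1\}$, one for each source $s$ and each $u\in[Bk]$. Put $\varepsilon=(128k)^{-1/2}$ and $Z=1+\varepsilon^2k/2=257/256$. Define
\begin{equation}\label{eq:rows}
g_{s,w}=\varepsilon\sum_{u\in I_w}\sigma_{s,u}f_u,\qquad
P_\sigma\big(y\,\big|\,s,(w,b)\big)=\nu(y)\,\frac{1+b\,g_{s,w}(y)+g_{s,w}(y)^2}{Z}.
\end{equation}
Unlabeled actions at a source draw the next state from $\nu$. The square in \eqref{eq:rows} keeps the row positive although $g_{s,w}$ can be large. It is uncorrelated with every $f_t$, so it does not disturb the signal.

At source $s$ and time $t<H$, the expert plays $(w(t),\sigma_{s,t})$. Elsewhere it plays a fixed action.

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with the bound $SH^2/N$ for behavior cloning \citep{R20} gives the minimax rate.

\begin{corollary}\label{cor}
Let $H\ge4$, $N\ge SH$ and $S\min\{A,H\}\ge CH\log^2H$. In both the no-interaction and active settings, the minimax expected suboptimality under time-homogeneous dynamics is $SH^{3/2}\sqrt{\min\{A,H\}}/N$ up to a factor $O(\log^{5/2}N)$. For $A\ge H$ it is $SH^2/N$ up to a constant factor. The same holds if the expert is known to be optimal, if the reward is known, or both.
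\end{corollary}

\begin{remark}\label{rem:terminal}
A deadline is the only time dependence that the construction needs. Keep $r_H$ and set all earlier rewards to $0$. The factor $H-t$ in \eqref{eq:return} becomes $1$, and the rest of the proof is unchanged. In the range of Corollary~\ref{cor}, this gives the lower bound $S\sqrt{H\min\{A,H\}}/N$ for a fixed system with one terminal reward in $[0,1]$. For $A\le H$ it matches \eqref{eq:marginal} up to logarithms.
\end{remark}

\section{Conclusion}

Time-homogeneous dynamics reduce the minimax suboptimality $SH^2/N$ by a factor of $\sqrt{H/A}$, up to logarithms, when $A\le H$, and by only a constant when $A\ge H$. Several cases remain open. We have not determined the rate when $S\min\{A,H\}\ll H\log^2H$ or $N\ll SH$. Our upper bound applies when the reward is also the same at every step, but our lower bound does not. We also do not know whether Theorem~\ref{thm:upper} can be achieved with a Markov policy, in polynomial time, or for stochastic experts.

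\appendix

\section{Proofs of the theorems}

This appendix derives the two theorems from a few lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{No-interaction setting}\label{app:upper}

Each reward $r_h$ is a convex combination of indicators of sets $F$, so it suffices to prove \eqref{eq:marginal}.

A site that the expert visits with probability $p$ is absent from $n$ trajectories with probability $(1-p)^n$, and $p(1-p)^n\le1/n$. Hence the number $o(\tau)$ of open sites on a fresh expert trajectory $\tau$ satisfies
\begin{equation}\label{eq:open}
\E\,o(\tau)\le SH/n .
\end{equation}
The same argument bounds the left side of \eqref{eq:marginal} by $SH/N$ for behavior cloning. This proves \eqref{eq:marginal} if $H\le A\log^5N$. If $N<128$ or $S^2AH>N^2$, the right side of \eqref{eq:marginal} is at least a constant. We may therefore assume \eqref{eq:range}. In particular, $K\le N$ and $SAH\le N^2$.

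\subsubsection{The simulator}

Let $\mathbf T$ be a table that contains, for each $j\le K$ and $(s,a)$, an infinite list of independent samples from $P(\cdot|s,a)$. The lists are independent of each other and of $(D_1,D_2,D_4)$. Generate $D_3$ by taking each stage-$j$ transition, $j\le K$, from the next unread entry of the corresponding list, and using fresh randomness for everything else. Given $D_1$, the list to be read is determined by the past. So $D_3$ has the correct law and is independent of the other three datasets. This is the step that uses time-homogeneity.

The \emph{ideal algorithm} uses the first $q_{j,s,a}$ entries of each list in $\mathbf T$, whether or not $D_3$ reveals them.

\begin{lemma}\label{lem:ideal}
The actual and ideal algorithms have the same output with probability at least $1-1/N$.
\end{lemma}

From now on we analyze the ideal algorithm. Fix $j,x,a$. If the simulation ran on the infinite stage-$j$ lists, it would produce excursions $e_1,e_2,\dots$ that, given $D_1$, are i.i.d.\ with the true law of an excursion from $(x,a)$. The algorithm sees the first $m_j(x,a)$ of them. The next lemma shows that this is usually many.

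\begin{lemma}\label{lem:cover}
Let $\tau$ be an expert trajectory independent of $(D_1,D_2,\mathbf T)$. Let $x_j$ be its $j$th open site and $a^{(j)}$ its action there. For every $j\le K$,
\[
\E\Big[\frac{\one\{o(\tau)\ge j\}}{m_j(x_j,a^{(j)})+1}\Big]\le\beta:=\frac{2SAR^2\log(N+1)}{n}+\frac1N .
\]
\end{lemma}

\subsubsection{Accuracy of the pessimistic values}

Write $\Lambda=6\log N$.

\begin{lemma}\label{lem:lcb}
Fix $m\ge0$ and $0<\lambda\le1/4$. Let $Y_1,\dots,Y_m\in[0,1]$ be i.i.d.\ with mean $\mu$ and variance $\varsigma^2$. With probability at least $1-2N^{-6}$, and surely if $m=0$,
\[
0\le\mu-\LCB_\lambda(Y_1,\dots,Y_m)\le4\lambda\varsigma^2+\frac{8\Lambda}{\lambda(m+1)} .
\]
\end{lemma}

Fix a test $\theta=(h,F)$ for the rest of the proof, and drop it from the notation. Let $\mathcal F_i$ be generated by $D_1,D_2,\mathbf T$ and $\tau_1,\dots,\tau_{i-1}$.

For every test, the functions $Q_{i,j},V_{i,j}$ and the weights $\alpha_j$ at the start of round $i$ depend on $\mathbf T$ only through the lists of stages $\ge j$. This follows by induction on $i$ and backward induction on $j$: the weights of stage $j$ are updated using only the values of stage $j$ and trajectories in $D_4$. Therefore, given $D_1,D_2,D_4$ and the lists of stages $>j$, the function $V_{i,j+1}$ is fixed and the variables $Y(e_l;V_{i,j+1})$, $l\ge1$, are i.i.d. Denote their mean by $\mu_{i,j}(x,a)$ and their variance by $\varsigma^2_{i,j}(x,a)$.

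Apply Lemma~\ref{lem:lcb} with $\lambda=\eta_j/4$. Take a union bound over $j$, $x$, $a$ and all $m\in[N]$; there are at most $N^4$ choices. Covering all $m$ lets us substitute the random value $m_j(x,a)$. We obtain an event $G_i\in\mathcal F_i$ with $\Pr[G_i^c]\le2N^{-2}$ on which
\begin{equation}\label{eq:good}
0\le\mu_{i,j}(x,a)-Q_{i,j}(x,a)\le\eta_j\,\varsigma^2_{i,j}(x,a)+\frac{32\Lambda}{\eta_j\,(m_j(x,a)+1)}
\end{equation}
for all $j\le K$, all actions $a$, and all open sites $x$ at times $\le h$.

\subsubsection{Summing over stages}

The weight updates give the following deterministic bound.

\begin{lemma}\label{lem:regret}
Fix $j\le K$. Sum over those $i$ for which $\tau_i$ has a $j$th open site $x_{i,j}$ at a time $\le h$, and let $a_{i,j}$ be its action there. Then
\[
\sum\nolimits_i\Big[\phi_j\big(Q_{i,j}(x_{i,j},a_{i,j})\big)-\phi_j\big(V_{i,j}(x_{i,j})\big)\Big]\le\frac{\log|\Theta|}{\eta_j}.
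\]
\end{lemma}

Now fix $i$ and follow $\tau_i$. Let $U=\one\{(s_h,a_h)\in F\}$. Let $j^*$ be the smaller of $K$ and the number of open sites that $\tau_i$ visits at times $\le h$. Set $v_1=U$ if $j^*=0$, and $v_1=V_{i,1}(x_{i,1})$ otherwise. For $1\le j\le j^*$, set
\[
u_j=Q_{i,j}(x_{i,j},a_{i,j}),\qquad v_{j+1}=Y(\text{stage $j$ of }\tau_i;\,V_{i,j+1}).
\]
Then $v_j=V_{i,j}(x_{i,j})$ for all $j\le j^*$, and $v_{j^*+1}=U$ unless $o(\tau_i)>K$. Summation by parts, with $\eta_0=0$, gives
\[
\sum_{j\le j^*}\eta_j(v_{j+1}^2-v_j^2)=\eta_{j^*}v_{j^*+1}^2-\sum_{j\le j^*}(\eta_j-\eta_{j-1})v_j^2\le\eta_{j^*}\le\frac{o(\tau_i)}{4K}.
\]
Since $v=\phi_j(v)+\eta_jv^2$ and $\one\{o(\tau_i)>K\}\le o(\tau_i)/K$, it follows that
\begin{equation}\label{eq:decomp}
U\le v_1+\frac{5\,o(\tau_i)}{4K}+\sum_{j\le j^*}\big[\phi_j(v_{j+1})-\phi_j(u_j)\big]+\sum_{j\le j^*}\big[\phi_j(u_j)-\phi_j(v_j)\big].
\end{equation}

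\emph{The term $v_1$.} On $G_i$, the value $V_{i,j}(x)$ is at most the true probability that $\pi^{(i)}$ has $(s_h,a_h)\in F$ when started with $x$ as its $j$th open site. This follows by backward induction on $j$ from $V_{i,K+1}=0$ and the first inequality in \eqref{eq:good}. The policies $\pi^{(i)}$ and $\pi^*$ agree until the first open site. Hence, on $G_i$,
\[
\E[v_1|\mathcal F_i]\le\Pr\nolimits_{\pi^{(i)}}[(s_h,a_h)\in F].
\]

\emph{The first sum.} Condition on $\mathcal F_i$ and on $\tau_i$ up to its action at its $j$th open site. This determines whether $j\le j^*$. If so, $v_{j+1}$ has conditional mean $\mu=\mu_{i,j}(x_{i,j},a_{i,j})$ and conditional variance $\varsigma^2=\varsigma^2_{i,j}(x_{i,j},a_{i,j})$. Thus $\phi_j(v_{j+1})$ has conditional mean $\phi_j(\mu)-\eta_j\varsigma^2$. We have $\phi_j'\le1$ on $[0,1]$, so on $G_i$ the conditional mean of the $j$th term is
\[
\phi_j(\mu)-\phi_j(u_j)-\eta_j\varsigma^2\le\mu-u_j-\eta_j\varsigma^2\le\frac{32\Lambda}{\eta_j\,(m_j(x_{i,j},a_{i,j})+1)} .
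\]
By Lemma~\ref{lem:cover}, this contributes at most $32\Lambda\beta/\eta_j$ in expectation.

\emph{The event $G_i^c$.} We always have $v_1\le1$, and the first sum is at most $K$. So $G_i^c$ adds at most $2(K+1)N^{-2}\le4/N$ to the two bounds above.

Take expectations in \eqref{eq:decomp} and average over $i$. Use \eqref{eq:open} for the second term and Lemma~\ref{lem:regret} for the last sum, and return to the actual algorithm by Lemma~\ref{lem:ideal}. The left side of \eqref{eq:marginal} is then at most
\[
\frac{5SH}{4nK}+\sum_{j=1}^K\frac{4K}{j}\Big(32\Lambda\beta+\frac{\log|\Theta|}{n}\Big)+\frac5N\ \lesssim\ \frac{SH}{NK}+\frac{KSA\log^5N}{N}.
\]
Here we used $\log|\Theta|=\log H+SA\log2$ and $\sum_{j\le K}1/j\lesssim\log N$. By \eqref{eq:range}, $K$ is within a factor $2$ of $\sqrt{H/(A\log^5N)}$. This proves \eqref{eq:marginal} and Theorem~\ref{thm:upper}.\qed

\subsection{Lower bound}\label{app:lower}

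We need two properties of the construction. Every deviation from the expert at a source is costly, and a single transition reveals little about any one sign.

\begin{lemma}\label{lem:gap}
Formula \eqref{eq:rows} defines probability distributions. At source $s$ and time $t<H$, the expected return of the action $(w(t),\sigma_{s,t})$ exceeds that of every other action by at least $(H-t)\varepsilon/9$. In particular, the expert is optimal.
\end{lemma}

Let $\sigma^{s,t}$ denote $\sigma$ with the sign $\sigma_{s,t}$ flipped.

\begin{lemma}\label{lem:kl}
The kernels $P_\sigma$ and $P_{\sigma^{s,t}}$ differ only in the two rows $(s,(w(t),\pm1))$. For each of these rows, the KL divergence between the two versions is at most $16\varepsilon^2$.
\end{lemma}

Actions at the hub have no effect. So under any policy and any $\sigma$, an episode is at source $s$ at time $t$ with probability
\begin{equation}\label{eq:arrive}
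\zeta(1-M\zeta)^{t-1}\in[\zeta/2,\zeta].
\end{equation}

Fix an active learner. Let $\mathbb P_\sigma$ be the law of its training transcript, including its internal randomness. Let $n_{s,w}$ be the number of transitions it observes from $s$ under the actions $(w,\pm1)$. Let $\Xi$ record, for each of the $N$ episodes, which source is reached and when, if any is reached. The law of $\Xi$ does not depend on $\sigma$ or on the learner, and $\Xi$ can be drawn before training begins.

The probability that $\Xi$ contains a visit to $s$ at time $t$ is at most $N\zeta\le1/4$. Condition on a value of $\Xi$ with no such visit. The experts of $\sigma$ and $\sigma^{s,t}$ then answer every query in the same way. By the chain rule and Lemma~\ref{lem:kl}, the KL divergence between the two conditional laws of the transcript is at most $16\varepsilon^2\,\E_\sigma[n_{s,w(t)}|\Xi]$. Pinsker's and Jensen's inequalities give
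\[
\TV(\mathbb P_\sigma,\mathbb P_{\sigma^{s,t}})\le\frac14+\sqrt{8\varepsilon^2\,\E_\sigma n_{s,w(t)}} .
\]
Let $H_0=\lfloor H/2\rfloor$. Each window contains $k$ times, so by \eqref{eq:arrive},
\[
\sum_{t\le H_0}\E_\sigma n_{s,w(t)}\le k\sum_w\E_\sigma n_{s,w}\le kNH\zeta\le kH_0 .
\]
This holds however the learner divides its visits among the actions. Another application of Jensen's inequality shows that, for all $\sigma$ and $s$,
\begin{equation}\label{eq:tv}
\frac1{H_0}\sum_{t\le H_0}\TV(\mathbb P_\sigma,\mathbb P_{\sigma^{s,t}})\le\frac14+\sqrt{8\varepsilon^2k}=\frac12 .
\end{equation}

Now consider the returned policy. Let $\mathrm{err}_\sigma(s,t)$ be the probability that it deviates from the expert, given that it reaches $s$ at time $t$. Until then it has seen only the hub. Its action is therefore a randomized function of the training transcript, and this function does not depend on $\sigma$. The experts of $\sigma$ and $\sigma^{s,t}$ disagree at $(t,s)$, so
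\[
\mathrm{err}_\sigma(s,t)+\mathrm{err}_{\sigma^{s,t}}(s,t)\ge1-\TV(\mathbb P_\sigma,\mathbb P_{\sigma^{s,t}}).
\]
Draw $\sigma$ uniformly. By \eqref{eq:tv}, $\sum_{t\le H_0}\E\,\mathrm{err}_\sigma(s,t)\ge H_0/4$ for every source $s$. An episode visits at most one source, and no other action affects its return. Lemma~\ref{lem:gap} and \eqref{eq:arrive} thus bound the average expected suboptimality from below by
\[
M\cdot\frac{H_0}4\cdot\frac\zeta2\cdot\frac H2\cdot\frac\varepsilon9\ \gtrsim\ M\zeta H^2\varepsilon .
\]
Finally, $M\zeta\gtrsim\min\{S/N,1/H\}$, and \eqref{eq:k} gives $\varepsilon\gtrsim\sqrt{\min\{A,H\}/H}$. Some $\sigma$ attains at least the average, which proves Theorem~\ref{thm:lower}.\qed

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Missing proofs for Theorem~\ref{thm:upper}}

\subsubsection{Proof of Lemma~\ref{lem:ideal}}

The two algorithms agree unless some list from $D_3$ is too short. Condition on $D_1$ and fix $(j,s,a)$. Form $R$ disjoint groups of $\lfloor n/R\rfloor$ trajectories in $D_3$ as well. The $2R$ group counts from $D_2$ and $D_3$ are i.i.d. If the list has fewer than $q_{j,s,a}$ entries, then every count from $D_3$ is strictly below every count from $D_2$. At most one $R$-subset of $2R$ numbers can lie strictly below its complement. By symmetry, the event has probability at most $\binom{2R}{R}^{-1}\le2^{-R}\le N^{-4}$. A union bound over the $KSA\le N^3$ lists completes the proof.\qed

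\subsubsection{Proof of Lemma~\ref{lem:cover}}

Condition on $D_1$ and $D_2$. For an excursion $e$ and a state--action pair $\xi$, let $c_\xi(e)$ count the transitions of $e$ out of $\xi$. Define
\[
\ell(e)=\sum_\xi\min\Big\{1,\frac{c_\xi(e)}{q_{j,\xi}+1}\Big\},
\]
and let $\bar\ell(x,a)$ be the mean of $\ell(e)$ over excursions from $(x,a)$. Write $m=m_j(x,a)$. If $m<u\le N$, then the first $u$ simulated excursions need at least $q_{j,\xi}+1$ entries from some list. This forces $\sum_{l\le u}\ell(e_l)\ge1$. Markov's inequality gives $\Pr[m<u]\le u\,\bar\ell(x,a)$, and so
\[
\E\Big[\frac1{m+1}\Big]=\frac1{N+1}+\sum_{u=1}^N\frac{\Pr[m<u]}{u(u+1)}\le\frac1N+\bar\ell(x,a)\log(N+1).
\]

Now let $c_\xi$ count the stage-$j$ transitions of $\tau$ out of $\xi$, with $c_\xi=0$ if $o(\tau)<j$. By the Markov property,
\[
\E\big[\one\{o(\tau)\ge j\}\,\bar\ell(x_j,a^{(j)})\big]=\sum_\xi\E\min\Big\{1,\frac{c_\xi}{q_{j,\xi}+1}\Big\}.
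\]
We average this over $D_2$. Let $n_1,\dots,n_R$ be the group counts whose minimum is $q_{j,\xi}$. Then
\[
\min\Big\{1,\frac{c_\xi}{q_{j,\xi}+1}\Big\}\le\frac{2c_\xi}{c_\xi+q_{j,\xi}+1}\le\sum_{g=1}^R\frac{2c_\xi}{c_\xi+n_g+1}.
\]
Given $D_1$, the trajectory $\tau$ is exchangeable with the $\lfloor n/R\rfloor$ trajectories of group $g$. Each term on the right therefore has mean at most $2/(\lfloor n/R\rfloor+1)\le2R/n$. Summing over $g$ and $\xi$ gives $2SAR^2/n$, and the lemma follows.\qed

\subsubsection{Proof of Lemma~\ref{lem:lcb}}

If $m=0$, the estimate is $0$ and the claim is immediate. Let $m\ge1$ and $W(u)=\prod_l(1+\lambda(Y_l-u))$. This function is positive and decreasing on $[0,1]$. Since $\E W(\mu)=1$, we have $W(\mu)\le N^6$, and hence $\LCB_\lambda\le\mu$, except with probability at most $N^{-6}$.

Let $\Delta=4\lambda\varsigma^2+4\Lambda/(\lambda m)$. As $1/m\le2/(m+1)$, it remains to show that $\LCB_\lambda\ge\mu-\Delta$. We may assume $\Delta\le\mu$. Put $u=\mu-\Delta$. For $|y|\le1/4$ we have $1/(1+y)\le1-y+2y^2$. Using $\lambda\le1/4$ and $\Delta\le1$,
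\[
\E\frac1{1+\lambda(Y_1-u)}\le1-\lambda\Delta+2\lambda^2(\varsigma^2+\Delta^2)\le1-\frac{\lambda\Delta}2+2\lambda^2\varsigma^2=1-\frac{2\Lambda}m .
\]
Hence $\E[1/W(u)]\le e^{-2\Lambda}=N^{-12}$, and $\Pr[W(u)\le N^6]\le N^{-6}$ by Markov's inequality. If $W(u)>N^6$, then $\LCB_\lambda>u$.\qed

\subsubsection{Proof of Lemma~\ref{lem:regret}}

Consider an update of $\alpha_j$ in round $i$, at the site $x=(t,s)$ with action $a$. The distribution $\pi_{i,j}(\cdot|x)$ is a maximizer, so the derivative of its objective in the direction of the point mass at $a$ is nonpositive:
\[
\sum_{\theta'\in\Theta_t}\alpha_j(\theta')\,\phi_j'\big(V^{\theta'}_{i,j}(x)\big)\big(Q^{\theta'}_{i,j}(x,a)-V^{\theta'}_{i,j}(x)\big)\le0 .
\]
Thus the total weight never increases. All multipliers lie in $[3/4,5/4]$, so the weights stay positive, and the final weight of $\theta$ is at most $|\Theta|$.

The weight of $\theta$ is updated exactly in the rounds that appear in the sum. In such a round, abbreviate its values by $Q$ and $V$ and its multiplier by $1+y$, where $y=\eta_j\phi_j'(V)(Q-V)$. Since $0\le\phi_j'(V)\le1$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/4$,
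\[
\phi_j(Q)-\phi_j(V)=\phi_j'(V)(Q-V)-\eta_j(Q-V)^2\le\frac{y-y^2}{\eta_j}\le\frac{\log(1+y)}{\eta_j}.
\]
The terms $\log(1+y)$ add up to the logarithm of the final weight of $\theta$.\qed

\subsection{Missing proofs for Theorem~\ref{thm:lower}}

\subsubsection{Proof of Lemma~\ref{lem:primes}}

For every integer $X\ge2$, the interval $(X,2X]$ contains more than $X/(3\log(2X))\ge X/(6\log X)$ primes \citep{Fi45}. Take $X=\lceil24k\log(2H)\rceil$, and fix a set $I$ as in the lemma. The product of its elements is at most $(2H)^k$, so it has at most $k\log(2H)/\log X$ prime factors greater than $X$. A uniformly random prime in $(X,2X]$ therefore divides some element of $I$ with probability at most $6k\log(2H)/X\le1/4$. It divides at most one element, because it exceeds $k$.

Draw $L=\lceil8\log(4H)\rceil$ such primes independently. By Hoeffding's inequality, $\sum_{d\in I}\kappa(d)>1/2$ with probability at most $e^{-L/8}\le1/(4H)$. There are at most $2H$ sets $I$, so some draw works for all of them. Moreover, $\sum_lp_l\le2XL\lesssim k\log^2H$.\qed

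\subsubsection{Proof of Lemma~\ref{lem:gap}}

We first show that, for all integers $t,u,u'$,
\begin{equation}\label{eq:moments}
\E_\nu f_t=0,\qquad\E_\nu[f_tf_u]=\kappa(t-u)/2,\qquad\E_\nu[f_tf_uf_{u'}]=0 .
\end{equation}
The odd moments vanish by the symmetry $\omega\mapsto-\omega$. Since $\E\,\omega^2=0$, we have $\E[\mathrm{Re}(\omega\gamma)\mathrm{Re}(\omega\gamma')]=\frac12\mathrm{Re}(\gamma\overline{\gamma'})$ for any complex numbers $\gamma,\gamma'$. For an odd prime $p$,
\[
\frac1p\sum_{z=0}^{p-1}e^{2\pi\mathrm i((z-t)^2-(z-u)^2)/p}=e^{2\pi\mathrm i(t^2-u^2)/p}\cdot\frac1p\sum_{z=0}^{p-1}e^{4\pi\mathrm iz(u-t)/p}=\one\{p\text{ divides }t-u\}.
\]
Averaging over $p_1,\dots,p_L$ proves \eqref{eq:moments}.

We have $\kappa(0)=1$, and $\kappa(d)=0$ for $0<|d|<k$ because every $p_l$ exceeds $k$. Hence $\E_\nu g_{s,w}=0$ and $\E_\nu g_{s,w}^2=\varepsilon^2k/2$, so each row in \eqref{eq:rows} sums to $1$. Its entries are positive because
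\begin{equation}\label{eq:square}
1+bg+g^2=\tfrac14\big((b+2g)^2+3\big).
\end{equation}

By \eqref{eq:moments}, the mean of $f_t$ under the row $(s,(w,b))$ is
\[
\frac{b\,\varepsilon}{2Z}\sum_{u\in I_w}\sigma_{s,u}\,\kappa(t-u).
\]
If $w=w(t)$, this equals $b\,\sigma_{s,t}\,\varepsilon/(2Z)$. If $w\ne w(t)$, the numbers $|t-u|$, $u\in I_w$, are $k$ consecutive integers in $[2H]$. The mean is then at most $\varepsilon/(4Z)$ by Lemma~\ref{lem:primes}. For an unlabeled action the mean is $0$. By \eqref{eq:return}, the expert's action beats every other action by at least $(H-t)\varepsilon/(8Z)\ge(H-t)\varepsilon/9$. At all other states, and at time $H$, all actions are equivalent. So the expert is optimal.\qed

\subsubsection{Proof of Lemma~\ref{lem:kl}}

The sign $\sigma_{s,t}$ enters the kernel only through $g_{s,w(t)}$. Let $g$ and $g'$ be the versions of this function under $\sigma$ and $\sigma^{s,t}$. Then $g-g'=\pm2\varepsilon f_t$, so $|g-g'|\le2\varepsilon$ and $\E_\nu(g-g')^2=2\varepsilon^2$. By \eqref{eq:square},
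\[
(b+g+g')^2\le2(b+2g')^2+8\varepsilon^2\le8\,(1+bg'+g'^2).
\]
The KL divergence is at most the $\chi^2$ divergence, which equals
\[
\frac1Z\,\E_\nu\Big[\frac{(g-g')^2\,(b+g+g')^2}{1+bg'+g'^2}\Big]\le8\,\E_\nu(g-g')^2=16\varepsilon^2 .
\]
This proves the lemma.\qed

\end{document}
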